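\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Length Exponents for Extrapolated Hard Thresholding\\ with Dry Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For composite $\ell_0$ penalized problems with a smooth convex loss, Wu, Wei and Bian showed that extrapolated hard thresholding with dry friction coefficient $\epsilon$ has trajectories of length $O(1/\epsilon)$. We determine how far this estimate can be improved on boxes in $\R^n$ whose nonzero endpoints have modulus in a fixed range $[1,R]$. The Lipschitz constant and the other admissible parameters of the algorithm are fixed, and the worst case is taken over the box, the loss, the penalty weights and the initial point. For small $\epsilon$ and $n\ge C\log(1/\epsilon)$, we prove that the worst-case length is, up to constant factors,
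\[
n\min\{(n/\epsilon)^{\theta},\,1/\epsilon\}.
\]
Here $\theta=1/2$ for the $\ell_0$ and Heaviside penalties, whereas $\theta=3/4$ for the composite penalty $\lambda_1\|x_+\|_0+\lambda_2\|x_-\|_0$. More generally, $p$ distinct weights give $\theta=1-2^{-p}$. In the same setting, we determine up to a factor $O(n)$ the number of iterations needed to reach a $\delta$-local minimizer, for small $\delta\ge2\epsilon$ and $n\ge C\log(1/\delta)$. In logarithmic dimension the exponents of $1/\delta$ are $3/2$ and $7/4$, respectively, with or without friction.
\end{abstract}

\section{Introduction}

We study the distance that a hard thresholding algorithm can travel on the composite $\ell_0$ penalized problem
\begin{equation}\label{pro1}
\min_{x\in\Omega}\ F(x):=f(x)+\lambda_1\|x_+\|_0+\lambda_2\|x_-\|_0 .
\end{equation}
The loss $f:\R^n\to\R$ is convex with an $L_f$-Lipschitz gradient, and the weights satisfy $\lambda_1>0$ and $\lambda_2\ge0$. The terms $\|x_+\|_0$ and $\|x_-\|_0$ count the positive and the negative entries of $x$. The feasible set is a box $\Omega=\prod_i\Omega_i$, where $\Omega_i=[l_i,u_i]$ contains $0$. Taking $\lambda_2=\lambda_1$ gives the $\ell_0$ penalty, and taking $\lambda_2=0$ gives the Heaviside penalty. To explain the role of the two weights, we also consider
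\begin{equation}\label{pro2}
\min_{x\in\Omega}\ F(x):=f(x)+P(x),\qquad P(x)=\sum_{i=1}^nP_i(x_i),\quad P_i(t)=\lambda_i^+\one_{\{t>0\}}+\lambda_i^-\one_{\{t<0\}},
\end{equation}
with $\lambda_i^\pm\ge0$. We say that \eqref{pro2} \emph{has $p$ weights} if the numbers $\lambda_i^\pm$ take at most $p$ distinct positive values. Thus problem \eqref{pro1} has two weights, and one weight when $\lambda_2\in\{0,\lambda_1\}$.

Iterative hard thresholding was analyzed by Blumensath and Davies \cite{BD} for least squares, and by Lu \cite{Lu} for smooth convex losses on a box. Lu bounded the nonzero entries of the iterates away from zero and used this to bound the number of support changes by the decrease of the objective. He also gave iteration bounds that involve a problem-dependent nondegeneracy margin. In another direction, Adly and Attouch \cite{AA1,AA2} showed that dry friction forces inertial gradient algorithms to have finite length; see \cite{Adly,NEYL} for later developments. Wu, Wei and Bian \cite{WWB} combined the two ideas in an extrapolated hard thresholding algorithm for \eqref{pro1}. For a friction coefficient $\epsilon>0$, they proved
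\begin{equation}\label{old}
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le\frac{F(x^0)-\inf_\Omega F}{\epsilon},
\end{equation}
together with convergence to an $\epsilon$-local minimizer. On a box with sides of order one, their argument gives length $O(n/\epsilon)$.

The proof of \eqref{old} does not use the convexity of $f$, although convexity is known to restrict length severely when there is no penalty. Gradient curves of convex functions, and the iterates of several basic convex algorithms, are self-contracted. Their length is therefore at most their diameter times a function of the dimension \cite{MP,DDDL,BoD}. Gupta, Balakrishnan and Ramdas \cite{GBR} gave quantitative upper and lower bounds for gradient descent. These results do not cover changes of support. On the other hand, simplex paths and regularization paths can visit exponentially many faces \cite{KM,GJM}. This leads to the question of how much convexity can improve \eqref{old}. We know of no earlier improvement of the power of $\epsilon$ for this algorithm, and of no earlier lower bound.

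We answer this question for boxes whose nonzero endpoints have modulus in a fixed interval $[1,R]$, and for every fixed choice of the time step and damping parameters allowed in \cite{WWB}. Put
\begin{equation}\label{B}
\theta_p=1-2^{-p},\qquad \B_p(n,\epsilon)=n\min\big\{(n/\epsilon)^{\theta_p},\,1/\epsilon\big\}.
\end{equation}
For small $\epsilon$ and $\delta$, our contributions are the following.
\begin{itemize}
\item[(i)] With $p$ weights, every trajectory has length $O(\B_p(n,\epsilon))$. The constant does not depend on $n$, on the values of the weights or on the initial point (Theorem \ref{upper}).
\item[(ii)] This order is attained for every $n\ge C\log(1/\epsilon)$, by a loss and weights that depend on $n$ and $\epsilon$ (Theorem \ref{lower}). In this range, the worst-case length has order
\[
\min\{n^{3/2}\epsilon^{-1/2},\,n/\epsilon\}\quad\text{for the $\ell_0$ penalty and for the Heaviside penalty,}
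\]
and order
\[
\min\{n^{7/4}\epsilon^{-3/4},\,n/\epsilon\}\quad\text{for problem \eqref{pro1}.}
\]
Hence the order $n/\epsilon$ is attained exactly when $n$ is at least of order $\epsilon^{-1}$ in the first case, and $\epsilon^{-1/3}$ in the second.
\item[(iii)] If $0\le2\epsilon\le\delta$ and $n\ge C\log(1/\delta)$, the worst-case number of iterations needed to reach a $\delta$-local minimizer lies between $c\B_p(n,\delta)/(n\delta)$ and $C\B_p(n,\delta)/\delta$ (Theorems \ref{upper} and \ref{loweriter}). This covers the stopping tolerance $\delta=2\epsilon$ used in \cite{WWB}, as well as the frictionless algorithm.
\end{itemize}
The examples are built from what we call clocks. A clock is a block of coordinates with a common weight $\tau^2/2$, whose support advances through a Gray code at a prescribed pace. A clock on about $n$ coordinates can tick about $n/\tau$ times, while the loss decreases by about $n\tau$. Each tick is a jump of size about $\tau$. Across this jump, the loss on the remaining coordinates can be changed by about $\tau^2$ without destroying convexity or smoothness. One tick can therefore pay for a complete run of a second clock with a smaller weight, which is why a second weight raises the exponent.

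Section 2 fixes the setting and gives a lemma for gluing convex functions. Section 3 proves the upper bounds. Section 4 constructs one clock, and Section 5 combines several clocks to prove the lower bounds.

\section{Notations and preliminaries}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector and $\one_V$ for the indicator vector of $V\subseteq[n]$. The normal cone of a convex set $Y$ at $x$ is $\mathcal N_Y(x)$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The numbers $L_f>0$, $R\ge1$, $h>0$, $\beta\ge0$, $\gamma\ge\frac1h+(2\beta+h)L_f$ and the integer $p\ge1$ are fixed. Problem \eqref{pro2} has $p$ weights, and $f$ is convex with an $L_f$-Lipschitz gradient. For all $i$, we have $l_i<u_i$ and $-l_i,u_i\in\{0\}\cup[1,R]$.
\end{assumption}

The letters $c$ and $C$ denote positive constants that depend only on $(L_f,R,h,\beta,\gamma,p)$ and may change from line to line. ``Sufficiently small'' means smaller than such a constant.

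\begin{definition}\label{def}
For $t\in\Omega_i\setminus\{0\}$, let $\Omega_i(t)=\Omega_i$, and let $\Omega_i(0)=\{t\in\Omega_i:P_i(t)=0\}$. A point $x\in\Omega$ is a \emph{$\delta$-local minimizer} of problem \eqref{pro2} if
\[
0\in[\nabla f(x)]_i+\mathcal N_{\Omega_i(x_i)}(x_i)+[-\delta,\delta],\qquad\forall i\in[n].
\]
\end{definition}

For problem \eqref{pro1}, this is the notion introduced in \cite{WWB}, both for $\lambda_2>0$ and for $\lambda_2=0$.

We next recall the algorithm. Set $a=1/(1+h\gamma)$ and $b=\beta/h$, and multiply $f$, $P$, $\epsilon$ and $\delta$ by the constant $h^2a$. This affects only the constants in our theorems, so we keep the same letters. The gradient of $f$ is now $L$-Lipschitz with $L=h^2aL_f$. Write $d^k=x^k-x^{k-1}$ and $g^k=\nabla f(x^k)$. Then Algorithm 1 of \cite{WWB}, applied with the penalty $P$, starts from $x^{-1}=x^0\in\Omega$ and computes
\begin{equation}\label{alg}
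\begin{aligned}
v^k&=ad^k-g^k-b(g^k-g^{k-1}),\\
x^{k+1}&\in\argmin_{x\in\Omega}\Big\{\epsilon\|x-x^k\|_1+P(x)+\tfrac12\|x-x^k-v^k\|^2\Big\}.
\end{aligned}
\end{equation}
The minimization separates over the coordinates. The condition on $\gamma$ becomes
\begin{equation}\label{par}
2a+(2b+1)L\le1 .
\end{equation}
In particular, $0<a<1/2$ and $(1+b)L\le1$.

The following lemma is a convenient form of smooth convex interpolation \cite{THG}. Its proof uses the convex envelope formula of Azagra, Le Gruyer and Mudarra \cite{ALM}.

\begin{lemma}\label{glue}
Let $\Psi_0,\dots,\Psi_{k^*}$ be convex functions on $\R^n$ with $(L/2)$-Lipschitz gradients. Suppose that the points $x^0,\dots,x^{k^*}$ satisfy
\begin{equation}\label{gluecond}
\Psi_k(x^k)-\Psi_{k'}(x^k)-\tfrac1L\|\nabla\Psi_k(x^k)-\nabla\Psi_{k'}(x^k)\|^2\ge0,\qquad\forall k,k'.
\end{equation}
Then there is a convex function $f$ on $\R^n$ with an $L$-Lipschitz gradient such that $f\ge\Psi_k$, $f(x^k)=\Psi_k(x^k)$ and $\nabla f(x^k)=\nabla\Psi_k(x^k)$ for all $k$.
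\end{lemma}

\begin{proof}
Let $Q_k(y)=\Psi_k(x^k)+\langle\nabla\Psi_k(x^k),y-x^k\rangle+\frac L2\|y-x^k\|^2$. We have
\[
\Psi_{k'}(y)\le\Psi_{k'}(x^k)+\langle\nabla\Psi_{k'}(x^k),y-x^k\rangle+\tfrac L4\|y-x^k\|^2\le Q_k(y),
\]
by \eqref{gluecond} and the inequality $\langle u,z\rangle\le\frac1L\|u\|^2+\frac L4\|z\|^2$. The maximum of the conjugates $Q_k^*$ is finite and $(1/L)$-strongly convex. Hence $f=(\max_kQ_k^*)^*$ is convex with an $L$-Lipschitz gradient \cite[Proposition 12.60]{RW}. Conjugation reverses order, so $\Psi_k\le f\le Q_k$ for every $k$. Finally, $\Psi_k$ and $Q_k$ have the same value and gradient at $x^k$.
\end{proof}

\section{Upper bounds on the length and the number of iterations}

In this section, $\{x^k\}$ is any sequence generated by \eqref{alg} with $0\le\epsilon\le1$. We use the energy of \cite{WWB} and its decrease over three steps:
\[
E_k=F(x^k)+\frac{a+bL}2\|d^k\|^2,\qquad D_k=E_{k-2}-E_{k+1}\quad(k\ge2).
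\]
Taking three steps allows us to include the case of equality in \eqref{par}.

\begin{lemma}\label{energy}
The sequence $\{E_k\}$ is nonincreasing. For $k\ge2$, we have
\[
\epsilon\|d^{k+1}\|\le D_k\qquad\text{and}\qquad\|d^k\|+\|d^{k+1}\|\le C\sqrt{D_k}.
\]
\end{lemma}

\begin{proof}
Let $Z_k=\{i:\sgn x_i^{k+1}=\sgn x_i^k\}$. For $i\in Z_k$, the $i$th scalar objective in \eqref{alg} is $1$-strongly convex between $x_i^k$ and $x_i^{k+1}$. Comparing $x^{k+1}$ with $x^k$ therefore gives
\[
\epsilon\|d^{k+1}\|_1+P(x^{k+1})+\tfrac12\|d^{k+1}\|^2-\langle v^k,d^{k+1}\rangle+\tfrac12\sum_{i\in Z_k}(d_i^{k+1})^2\le P(x^k).
\]
By the Lipschitz continuity of $\nabla f$,
\[
-\langle v^k,d^{k+1}\rangle\ge f(x^{k+1})-f(x^k)-\tfrac L2\|d^{k+1}\|^2+\tfrac a2\|d^{k+1}-d^k\|^2-\tfrac{a+bL}2\big(\|d^k\|^2+\|d^{k+1}\|^2\big).
\]
Combining these inequalities with \eqref{par}, we obtain
\begin{equation}\label{diss}
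E_k-E_{k+1}\ge\epsilon\|d^{k+1}\|_1+\tfrac a2\|d^{k+1}-d^k\|^2+\tfrac12\sum_{i\in Z_k}(d_i^{k+1})^2 .
\end{equation}
This proves the monotonicity and the first estimate.

For the second, fix $i$ and put $o_i=|d_i^{k+1}-d_i^k|+|d_i^k-d_i^{k-1}|$. If $i\in Z_j$ for some $j\in\{k-2,k-1,k\}$, then each of $d_i^{k-1},d_i^k,d_i^{k+1}$ has modulus at most $|d_i^{j+1}|+o_i$. Otherwise the sign of the $i$th coordinate changes three times in a row. Since the sign takes only three values, two of these increments have opposite signs, and all three have modulus at most $o_i$. We square, sum over $i$ and apply \eqref{diss}.
\end{proof}

Put $r^k=v^k-d^{k+1}$. By the definition of $v^k$ and \eqref{par},
\begin{equation}\label{res}
\|g^{k+1}+r^k\|\le2\|d^{k+1}\|+\|d^k\|.
\end{equation}
For $x=x_i^{k+1}$ and $r=r_i^k$, the optimality in \eqref{alg} and the triangle inequality give
\begin{equation}\label{scalar}
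P_i(x)-P_i(y)+r(y-x)\le\epsilon|y-x|+\tfrac12(y-x)^2,\qquad\forall y\in\Omega_i.
\end{equation}

We call $\sqrt{2\lambda}$ the \emph{threshold} of a weight $\lambda$. Fix $\nu\in(0,1]$ with $\nu\ge\epsilon$. Let $\tau_1<\dots<\tau_q$ be the thresholds of the problem that exceed $\nu$, so that $0\le q\le p$. Put $\tau_0=\nu$ and $t_s=\min\{\tau_s,1\}$ for $0\le s\le q$.

The \emph{$s$-pattern} of a point $x$ is the list of the values of those indicators $\one_{\{x_i>0\}}$ and $\one_{\{x_i<0\}}$ whose weights have threshold greater than $\tau_s$. An \emph{$s$-run} is a finite interval $I$ of integers $k\ge3$ such that the points $x^{k+1}$, $k\in I$, have the same $s$-pattern. Every finite interval of integers $k\ge 3$ is a $q$-run. We write $D(I)=\sum_{k\in I}D_k$.

The last part of the next lemma adapts an argument of Lu \cite{Lu} to dry friction.

\begin{lemma}\label{runs}
The following statements hold.
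\begin{itemize}
\item[$(i)$] $\sum_{k\ge3}D_k\le Cn$.
\item[$(ii)$] If $I$ is an $s$-run with first element $k$, then $D(I)\le C(\sqrt{nD_k}+nt_s)$.
\item[$(iii)$] If $k\ge3$, $s\ge1$, and $x^k$ and $x^{k+1}$ have different $(s-1)$-patterns, then $D_k\ge ct_s^2$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ For $y\in\Omega$, the convexity of $f$ gives
\begin{equation}\label{gap}
F(x^{k+1})-F(y)\le2R\sqrt n\,\|g^{k+1}+r^k\|+\sum_{i=1}^n\big[P_i(x_i^{k+1})-P_i(y_i)+r_i^k(y_i-x_i^{k+1})\big].
\end{equation}
All increments have norm at most $2R\sqrt n$. By \eqref{res} and \eqref{scalar}, the right-hand side is therefore at most $Cn$. Hence $E_1-\inf_\Omega F\le Cn$, and $(i)$ follows by telescoping.

$(ii)$ Suppose that $y$ and $x^{k+1}$ have the same $s$-pattern. We claim that each bracket in \eqref{gap} is at most $Ct_s$. If $\tau_s>1$, this follows from \eqref{scalar}. Otherwise $t_s=\tau_s$. Each indicator is a monotone function, so those in the $s$-pattern are constant between $x=x_i^{k+1}$ and $y_i$. Thus $P_i$ varies by at most $t_s^2/2$ on this segment. Applying \eqref{scalar} at $x+t_s(y_i-x)$ and dividing by $t_s$, we get
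\[
r_i^k(y_i-x)\le2R\epsilon+2R^2t_s+t_s/2 .
\]
Since $\epsilon\le t_s$ and $P_i(x)-P_i(y_i)\le t_s^2/2$, the claim follows.

Let $k'$ be the last element of $I$ and take $y=x^{k'+1}$. By Lemma \ref{energy}, \eqref{res} and \eqref{gap},
\[
D(I)\le3(E_{k-2}-E_{k'+1})\le CD_k+3\big(F(x^{k+1})-F(y)\big)\le C\big(D_k+\sqrt{nD_k}+nt_s\big).
\]
By $(i)$, $D_k\le C\sqrt{nD_k}$, which proves $(ii)$.

$(iii)$ By symmetry, we may assume that for some $i$ one of $x_i^k,x_i^{k+1}$ is positive, the other is nonpositive, and $\lambda_i^+=\tau^2/2$ with $\tau\ge\tau_s>\epsilon$. Denote the positive value by $x$. If $x=u_i$, then $x\ge1$. Otherwise we use \eqref{scalar} for the step that produced $x$. Letting $y\to x$ gives $|r|\le\epsilon$, and then $y=0$ gives $\tau^2\le4\tau x+x^2$. Hence $x\ge\tau/5$. In both cases $\|d^{k+1}\|\ge t_s/5$, and Lemma \ref{energy} applies.
\end{proof}

\begin{proposition}\label{key}
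Let $w_k=\min\{\sqrt{D_k},D_k/\nu\}$. Then $\sum_{k\ge3}w_k\le C\B_p(n,\nu)$.
\end{proposition}

\begin{proof}
Write $W(I)=\sum_{k\in I}w_k$ and $A_s=n(n/\nu)^{\theta_s}$. Then $A_0=n$ and $A_s=n\sqrt{A_{s-1}/\nu}$. We show by induction on $s$ that every $s$-run $I$ satisfies
\begin{align}
W(I)&\le C\sqrt{A_sD(I)/\nu}&&(0\le s\le q),\label{ind1}\\
W(I)&\le CA_s&&(1\le s\le q).\label{ind2}
\end{align}
For $\rho>0$, let $I[\rho]$ be the final part of $I$ that starts at the first $k\in I$ with $D_k\le\rho^2$. It is empty if there is no such $k$. By Lemma \ref{runs}$(ii)$,
\begin{equation}\label{split}
D(I[\rho])\le C(\rho\sqrt n+nt_s),\qquad\text{and}\qquad w_k\le D_k/\rho\quad\text{for }k\in I\setminus I[\rho].
\end{equation}

Let $s=0$. If $D(I)\le n\nu$, then \eqref{ind1} follows from $W(I)\le D(I)/\nu$. Otherwise we take $\rho=\sqrt{\nu D(I)/n}$ and obtain
\[
W(I)\le\frac{D(I)}\rho+\frac{C(\rho\sqrt n+n\nu)}\nu\le C\sqrt{nD(I)/\nu}.
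\]

Let $s\ge1$. Put $J=\lceil\log_2(1/t_s)\rceil$, $I_0=I$ and $I_j=I[2^{-j}\sqrt n]$ for $1\le j\le J$. Lemma \ref{runs}$(i)$ and \eqref{split} give $D(I_j)\le C2^{-j}n$ for $0\le j\le J$. Hence $W(I_j\setminus I_{j+1})\le C\sqrt n$ for $j<J$, and
\[
W(I\setminus I_J)\le C\sqrt n\,\big(1+\log(1/\nu)\big)\le CA_s .
\]
Moreover, $D(I_J)\le Cnt_s$. By Lemma \ref{runs}$(iii)$, the interval $I_J$ splits into at most $1+CD(I_J)/t_s^2\le Cn/t_s$ intervals, each of which is an $(s-1)$-run. We apply \eqref{ind1} to them and use the Cauchy--Schwarz inequality:
\[
W(I_J)\le C\Big(\frac n{t_s}\cdot\frac{A_{s-1}\,nt_s}\nu\Big)^{1/2}=CA_s .
\]
This proves \eqref{ind2}. Its geometric mean with $W(I)\le D(I)/\nu$ is \eqref{ind1}, which completes the induction.

If $q\ge1$, then \eqref{ind2} gives $\sum_{k\ge3}w_k\le CA_q\le CA_p$. If $q=0$, then \eqref{ind1} and Lemma \ref{runs}$(i)$ give the bound $Cn/\sqrt\nu\le CA_p$. Finally, $\sum_{k\ge3}w_k\le Cn/\nu$ by Lemma \ref{runs}$(i)$.
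\end{proof}

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, let $\{x^k\}$ be generated by \eqref{alg}, in any dimension $n$.
\begin{itemize}
\item[$(i)$] If $\epsilon>0$ is sufficiently small, then $\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C\B_p(n,\epsilon)$.
\item[$(ii)$] If $\delta>0$ is sufficiently small and $0\le2\epsilon\le\delta$, then $x^k$ is a $\delta$-local minimizer for all but at most $C\B_p(n,\delta)/\delta$ indices $k$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Take $\nu=\epsilon$. Lemma \ref{energy} gives $\|d^{k+1}\|\le Cw_k$ for $k\ge3$, and the first three steps have total length at most $6R\sqrt n$. Now apply Proposition \ref{key}.

$(ii)$ Take $\nu=\delta$. The function $P_i$ is constant on a neighborhood of $x=x_i^{k+1}$ in $\Omega_i(x)$. Letting $y\to x$ within this set in \eqref{scalar}, we find $r_i^k\in\mathcal N_{\Omega_i(x)}(x)+[-\epsilon,\epsilon]$. Thus $x^{k+1}$ is a $\delta$-local minimizer whenever $\|g^{k+1}+r^k\|\le\delta/2$. For every other $k\ge3$, \eqref{res} and Lemma \ref{energy} give $D_k\ge c\delta^2$, so $w_k\ge c\delta$. Proposition \ref{key} bounds the number of these indices.
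\end{proof}

\section{Construction of a clock}

In this section every coordinate ranges over $[0,1]$ and has weight $\tau^2/2$, where $0<\tau<1$. We run the recursion \eqref{alg} with vectors $g^k$ that we prescribe. In Section 5, these vectors will be realized as gradients of a single convex function. Let $S(v)=\sgn(v)\max\{|v|-\epsilon,0\}$.

\begin{lemma}\label{rule}
Consider one coordinate of \eqref{alg}, with current value $x$, input $v$ and next value $x^+$. Let $\bar x$ be the projection of $x+S(v)$ onto $[0,1]$.
\begin{itemize}
\item[$(i)$] If $\bar x>\tau$, then $x^+=\bar x$.
\item[$(ii)$] If $x=0$ and $v<\tau$, or if $v<-\epsilon$ and $\bar x<\tau$, then $x^+=0$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\Lambda(t)=\epsilon|t-x|+\frac12(t-x-v)^2$ has the unique minimizer $\bar x$ on $[0,1]$. Hence $x^+\in\{0,\bar x\}$. For $\bar x>0$, the choice is decided by comparing $\Lambda(0)-\Lambda(\bar x)$ with $\tau^2/2$. Strong convexity gives $\Lambda(0)-\Lambda(\bar x)\ge\bar x^2/2$, which proves $(i)$. In both cases of $(ii)$, either $\bar x=0$, or $0<\bar x<\tau$ and $\Lambda$ agrees on $[0,\bar x]$ with a quadratic whose vertex is $\bar x$. In the latter case, $\Lambda(0)-\Lambda(\bar x)=\bar x^2/2<\tau^2/2$.
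\end{proof}

The supports will follow a walk on a cube that stays away from its recent past, as in the classical circuit codes \cite{Kautz}.

\begin{lemma}\label{walk}
Let $N\ge2$ be a power of two, let $m\ge1$ be an integer, and put $n_0=2(m+\log_2N)$. There are sets $V_j\subset[n_0]$ and indices $\alpha_j\notin V_j$ and $\omega_j\in V_j$, for $j\ge-1$, with
\[
V_{j+1}=(V_j\setminus\{\omega_j\})\cup\{\alpha_j\},
\]
such that $\alpha_j,\omega_j,\alpha_{j+1},\omega_{j+1}$ are distinct for every $j$. Moreover, the sets $U_i=V_i\cup V_{i+1}$ satisfy
\begin{equation}\label{far}
|V_{j'}\setminus U_i|\ge\frac{|i-j|}{4N}\qquad\text{whenever }2\le|i-j|<mN\text{ and }j'\in\{j,j+1\}.
\end{equation}
\end{lemma}

\begin{proof}
We define binary words $z_j$ of length $\log_2N+m$, in consecutive groups of $N$ words. Within a group, the first $\log_2N$ bits run through a Gray code, that is, a Hamiltonian path of the cube, and the last $m$ bits are fixed. Between two groups we flip one of the last $m$ bits, taking these bits in cyclic order.

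Let $0<|i-j|\le mN$. If $z_i$ and $z_j$ lie in the same group, they are distinct. Otherwise their groups are $t$ apart with $1\le t\le m$, their Hamming distance is at least $t$, and $|i-j|\le2tN$. In both cases the distance is at least $|i-j|/(2N)$. In particular, consecutive steps flip different bits.

Identify $[n_0]$ with the set of pairs (position, bit value), and let $V_j$ consist of the pairs that occur in $z_j$. Then $|V_{j'}\setminus U_i|$ is the smaller of the distances from $z_{j'}$ to $z_i$ and to $z_{i+1}$. In the situation of \eqref{far}, both $|j'-i|$ and $|j'-i-1|$ lie between $|i-j|/2$ and $mN$. This proves \eqref{far}.
\end{proof}

We fix the constants
\[
\kappa=\frac L{100},\qquad\mu=\frac{\min\{a,\kappa\}}{16(4b+1)^2},\qquad\eta=(4b+1)\mu,\qquad\zeta=\frac{1-\eta-\kappa}{1+\eta}\in(0,1).
\]
They satisfy
\begin{equation}\label{const}
(1+b)\kappa\le\tfrac1{100},\quad b\mu\le a,\quad4b\mu<\eta\le\tfrac\kappa{16},\quad\tfrac{2\eta^2}\mu\le\tfrac\kappa8,\quad\mu\le\tfrac L{1600}.
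\end{equation}
The parameters of a clock are $m$, $N$, $\tau$, a force scale $\nu$ and a pace $\sigma$. We require
\begin{equation}\label{small}
N\tau\le c_0,\qquad0\le\epsilon\le\nu\le c_0\tau^2,\qquad0<\sigma\le\nu .
\end{equation}
Here $c_0\in(0,1)$ depends only on $a,b,L$, and is so small that \eqref{small} implies
\begin{equation}\label{small2}
\begin{gathered}
\tau\le\tfrac1{10},\qquad(1+b)\nu\le\tfrac\tau{1000},\qquad\tfrac{2\tau}\mu\le1-\zeta,\qquad N\tau\le\tfrac{\kappa\mu}{20},\\
\tfrac{32\tau}L+\tfrac{\kappa\tau}4\le\tfrac\kappa4,\qquad78\nu+\tfrac{12}L(13\nu)^2\le\tfrac{\kappa\tau^2}8 .
\end{gathered}
\end{equation}
Put
\[
G=(1-\eta)\tau,\qquad H=(1+\eta)\tau,\qquad\Phi=\frac{H^2}{2\mu},\qquad\Theta=\Phi-\frac{\kappa\tau^2}2 .
\]
Then $G-\zeta H=\kappa\tau$ and $0<\Theta\le\Phi\le\tau^2/\mu$. Define
\[
\phi(t)=\begin{cases}\Phi-Ht,&t\le0,\\ \frac1{2\mu}\max\{H-\mu t,0\}^2,&t\ge0.\end{cases}
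\]
This function is convex and nonincreasing, its derivative is $\mu$-Lipschitz, and it vanishes for $t\ge1-\zeta$. For $j\ge0$ and $x\in\R^{n_0}$, let
\begin{equation}\label{fj}
\begin{gathered}
\psi_j(x)=-G\sum_{i\notin U_j}x_i+\phi(x_{\alpha_j}-\zeta x_{\omega_{j-1}}),\qquad\xi_j=-(\epsilon+10\nu)\one_{V_{j+1}}+(\epsilon+\sigma)e_{\omega_j},\\
f_j(x)=\psi_j(x)+\langle\xi_j,x\rangle .
\end{gathered}
\end{equation}
Each $f_j$ is convex, and its gradient is Lipschitz with constant $2\mu\le L/2$. The force $G$ is slightly too weak to activate a zero coordinate, while $H$ is strong enough to activate $\alpha_j$.

The \emph{clock} is the following process. It starts with $x^{-1}=x^0=\one_{V_0}$ and $j(0)=0$. It follows \eqref{alg} with $g^k=\nabla f_{j(k)}(x^k)$ and $g^{-1}=g^0$. If the coordinate $\omega_{j(k)}$ of $x^{k+1}$ is zero, we set $j(k+1)=j(k)+1$. Otherwise $j(k+1)=j(k)$. The times $k$ with $j(k)=j$ form \emph{phase $j$}.

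\begin{lemma}\label{motion}
Assume \eqref{small}. Except for countably many values of $\sigma$, every minimization in the clock has a unique solution, and the following holds. Each phase has more than $1/(5\sigma)$ and at most $1/\sigma$ steps. During phase $j$, the iterates belong to
\[
X_j=\Big\{x\in[0,1]^{n_0}:\ x=0\text{ off }U_j,\ \ x=1\text{ on }V_j\cap V_{j+1},\ \ x_{\omega_j}\ge\tau,\ \ \max\{x_{\alpha_j},x_{\omega_j}\}\ge\tfrac12\Big\}.
\]
\end{lemma}

\begin{proof}
Let $k_0$ be the first time of phase $j$. Our induction hypothesis is that $x^{k_0}=\one_{V_j}$ and that, if $j\ge1$,
\begin{equation}\label{hyp}
d^{k_0}\text{ is a nonpositive multiple of }e_{\omega_{j-1}},\qquad g^{k_0-1}=-G\one_{[n_0]\setminus U_{j-1}}+\xi_{j-1}.
\end{equation}
For $j=0$ we have instead $d^0=0$ and $g^{-1}=g^0$. We follow each coordinate through the phase using Lemma \ref{rule}, and omit the coordinate index.

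\textbf{(a)} A coordinate in $V_j\cap V_{j+1}$ is at rest at $1$ and has $v^k=\epsilon+10\nu$, so it stays there. A coordinate outside $U_j\cup\{\omega_{j-1}\}$ is at rest at $0$ and has $v^k=G<\tau$, so it also stays there.

\textbf{(b)} The coordinate $\omega_j$ starts at rest at $1$ and has $g^k=\epsilon+\sigma$. The initial jump $\chi=g^{k_0}-g^{k_0-1}$ is $0$ or $2\epsilon+10\nu+\sigma$, so $0\le\chi\le13\nu$. Define
\begin{equation}\label{drift}
y_t=1-\sum_{i=1}^t\big[\sigma(1+a+\dots+a^{i-1})+a^{i-1}b\chi\big],\qquad\text{so that}\quad\sigma t\le1-y_t\le2\sigma t+\tfrac1{10}.
\end{equation}
For $t\ge1$, $y_t$ is strictly decreasing in $\sigma$. We exclude the countably many $\sigma$ for which some $y_t$ equals $\tau$, for either value of $\chi$. Then $x^{k_0+t}=y_t$ until the first $t=T$ with $y_T<\tau$, at which time the coordinate becomes zero. By \eqref{drift}, $y_t\ge1/2$ for $t\le1/(5\sigma)$, and $\sigma(T-1)\le1-\tau$. Hence $1/(5\sigma)<T\le1/\sigma$.

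\textbf{(c)} We treat $\alpha_j$ and $\omega_{j-1}$ together. At time $k_0$, the coordinate $\alpha_j$ has $g^{k_0}=-H-\epsilon-10\nu$, and
\[
\tau<H+10\nu\le S(v^{k_0})\le H+10\nu+b(2\eta\tau+11\nu)\le4\tau .
\]
It therefore moves to $S(v^{k_0})$. The coordinate $\omega_{j-1}$ has $g^{k_0}=-\kappa\tau$ and $v^{k_0}\le(1+b)\kappa\tau+2b\nu<\tau$, so it stays at zero.

Let $k>k_0$ belong to the phase. Suppose that $\omega_{j-1}$ has stayed at zero, and that $\alpha_j$ satisfies $x^k>\tau$ and $0\le d^k\le4\tau$. For $\alpha_j$ we have
\[
v^k=ad^k-b\big(\phi'(x^k)-\phi'(x^{k-1})\big)-\phi'(x^k)+\epsilon+10\nu .
\]
Since $0\le\phi'(x^k)-\phi'(x^{k-1})\le\mu d^k$ and $b\mu\le a$, it follows that
\[
10\nu\le S(v^k)\le2\tau+H+10\nu\le4\tau .
\]
For $\omega_{j-1}$ we have $v^k\le G+4b\mu\tau<\tau$. Both suppositions therefore persist. Thus $\alpha_j$ increases by at least $10\nu$ per step until it reaches $1$, and then stays there. It reaches $1$ within $\lceil1/(10\nu)\rceil\le1/(5\sigma)<T$ steps.

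Together, (a)--(c) show that the iterates of the phase lie in $X_j$ and that $x^{k_0+T}=\one_{V_{j+1}}$. The coordinate $\alpha_j$ already equals $1$ at time $k_0+T-1$, and $\phi'(1)=0$. Hence \eqref{hyp} holds for the next phase.
\end{proof}

We now show that, after shifts by constants, $f_j$ dominates the other functions on $X_j$ by more than Lemma \ref{glue} requires. The surplus will pay for the faster clocks.

\begin{lemma}\label{margin}
Assume \eqref{small}. If $i,j\ge0$, $0<|i-j|<mN$ and $x\in X_j$, then
\begin{equation}\label{marg}
f_j(x)-f_i(x)+(i-j)\Theta-\tfrac1L\|\nabla f_j(x)-\nabla f_i(x)\|^2\ge\tfrac18\kappa\tau^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $|i-j|=1$, put $J=1$. Otherwise choose $j'\in\{j,j+1\}$ such that $x\ge1/2$ on $V_{j'}$, and put $J=|V_{j'}\setminus U_i|$. This is a positive integer by \eqref{far}. Since $|U_i|=|U_j|$, in both cases the symmetric difference $U_i\triangle U_j$ has at most $2J+2$ elements.

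The vector $\xi_j-\xi_i$ is supported on $(U_i\triangle U_j)\cup\{\omega_i,\omega_j\}$. It thus has at most $6J$ nonzero entries, each of modulus at most $13\nu$. By \eqref{small2},
\[
|\langle\xi_j-\xi_i,x\rangle|+\tfrac2L\|\xi_j-\xi_i\|^2\le\tfrac18J\kappa\tau^2 .
\]
Put $Y=\psi_j(x)-\psi_i(x)+(i-j)\Theta$ and $z=\nabla\psi_j(x)-\nabla\psi_i(x)$. It suffices to prove
\begin{equation}\label{goal}
Y\ge\tfrac2L\|z\|^2+\tfrac14J\kappa\tau^2 .
\end{equation}
Let $t=x_{\alpha_j}$ and $w=-\phi'(t)$. Since $\omega_{j-1}\notin U_j$, we have $\psi_j(x)=\phi(t)=w^2/(2\mu)$.

\textbf{(a)} Let $i=j+1$. Here $U_j\setminus U_i=\{\omega_j\}$ and $x_{\alpha_{j+1}}=0$. Thus
\[
\psi_i(x)=-Gx_{\omega_j}+\phi(-\zeta x_{\omega_j})=\Phi-\kappa\tau x_{\omega_j}\le\Phi-\kappa\tau^2,
\]
and $Y\ge w^2/(2\mu)+\kappa\tau^2/2$. Furthermore,
\[
z=-w(e_{\alpha_j}-\zeta e_{\omega_{j-1}})+\kappa\tau e_{\omega_j}+2\eta\tau e_{\alpha_{j+1}},
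\]
so $\|z\|^2\le4w^2+4\kappa^2\tau^2$. Now \eqref{goal} follows from $\mu\le L/1600$ and $\kappa=L/100$.

\textbf{(b)} Let $i=j-1$. Since $x_{\alpha_{j-1}}=1$, the argument of $\phi$ in $\psi_i(x)$ is at least $1-\zeta$, where $\phi$ and $\phi'$ vanish. Hence $\psi_i(x)=-Gt$. Using $t\ge(H-w)/\mu$ and \eqref{const}, we obtain
\[
Y\ge\frac{w^2+2G(H-w)}{2\mu}-\Theta=\frac{(G-w)^2}{2\mu}-\frac{2\eta^2\tau^2}\mu+\frac{\kappa\tau^2}2\ge\frac{(G-w)^2}{2\mu}+\frac38\kappa\tau^2 .
\]
In this case $z=(G-w)e_{\alpha_j}-(G-\zeta w)e_{\omega_{j-1}}$. We have $G-\zeta w=\zeta(G-w)+(1-\zeta)G$ and $(1-\zeta)G\le(2\eta+\kappa)\tau\le\frac98\kappa\tau$. Therefore $\|z\|^2\le3(G-w)^2+3\kappa^2\tau^2$, and \eqref{goal} follows as in (a).

\textbf{(c)} Let $|i-j|\ge2$. Since $\phi(x_{\alpha_i}-\zeta x_{\omega_{i-1}})\le\Phi+\zeta Hx_{\omega_{i-1}}$ and $\omega_{i-1}\notin U_i$, we have
\[
\psi_i(x)\le\Phi-\kappa\tau\sum_{r\notin U_i}x_r\le\Phi-\tfrac12\kappa\tau J .
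\]
By \eqref{far}, $|i-j|\le4NJ$. Hence \eqref{small2} gives
\[
Y\ge J\big(\tfrac12\kappa\tau-5N\Phi\big)\ge\tfrac14\kappa\tau J .
\]
All entries of $\nabla\psi_i$ and $\nabla\psi_j$ lie in $[-H,0]$. They agree outside $(U_i\triangle U_j)\cup\{\alpha_i,\omega_{i-1},\alpha_j,\omega_{j-1}\}$, a set of at most $8J$ indices. Thus $\|z\|^2\le16J\tau^2$, and \eqref{goal} follows from \eqref{small2}.
\end{proof}

\section{Lower bounds}

We now run $p$ clocks at different paces, together with a block of coordinates that the fastest clock drives up and down. In that block, geometrically separated speeds make the coordinates rise one after another. This device is the one used for gradient descent in the $\Omega(\sqrt n)$ lower bound of \cite{GBR}.

\begin{theorem}\label{lower}
Fix the constants in Assumption \ref{ass}. For every sufficiently small $\epsilon>0$ and every $n\ge C\log(1/\epsilon)$, there are an instance of problem \eqref{pro2} in $\R^n$ satisfying Assumption \ref{ass} and a point $x^0\in\Omega$ such that every sequence generated by \eqref{alg} from $x^0$ satisfies
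\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\ge c\B_p(n,\epsilon).
\]
For $p=1$, the instance can be taken of the form \eqref{pro1} on $[0,1]^n$, with either $\lambda_2=\lambda_1$ or $\lambda_2=0$. For $p=2$, it can be taken of the form \eqref{pro1} on a box $[0,1]^{n_1}\times[-1,0]^{n-n_1}$.
\end{theorem}

\begin{proof}
We carry out the construction for $0\le\epsilon\le\nu$, with $\nu>0$ sufficiently small and $n\ge C\log(1/\nu)$. For the present theorem, $\nu=\epsilon$.

\textbf{Step 1: the thresholds.} Let $M\ge1/c_0$ be a constant to be fixed in Step 4, and write $\theta=\theta_p$. Let $m_*$ be the largest integer with $(Mm_*)^\theta\nu^{1-\theta}\le c_0/2$. Put
\[
m'=\lfloor n/(5p)\rfloor,\qquad m=\min\{m',m_*\}.
\]
For small $\nu$ we have $m_*\ge c\nu^{-(1-\theta)/\theta}$. Consequently,
\begin{equation}\label{m}
m\ge\log_2(1/\nu)\qquad\text{and}\qquad(m/\nu)^\theta\ge c\B_p(n,\nu)/n .
\end{equation}
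Define $\tau_0=\nu$ and $\tau_s^2=Mm\tau_{s-1}$ for $s\in[p]$, that is,
\begin{equation}\label{tau}
\tau_s=Mm\Big(\frac\nu{Mm}\Big)^{2^{-s}}.
\end{equation}
Then $\tau_0<\tau_1<\dots<\tau_p\le c_0/2$, and $\nu\le c_0\tau_s^2$ for $s\in[p]$.

Let $N_s$ be the largest power of two with $N_s\tau_s\le c_0$, so that $2\le N_s\le1/\nu$. Put $m_s=m$ for $s<p$, $m_p=m'$ and $K_s=m_sN_s$. By \eqref{m}, we may assume $K_s\ge100$. Since $N_s\ge c_0/(2\tau_s)$, formula \eqref{tau} gives
\begin{equation}\label{prod}
\prod_{s=1}^pK_s\ge c\,\frac{m'}m\prod_{s=1}^p\frac m{\tau_s}\ge c\,\frac nm\Big(\frac m\nu\Big)^\theta\ge\frac{c\B_p(n,\nu)}m .
\end{equation}

\textbf{Step 2: the clocks.} Clock $s$ has parameters $(m_s,N_s,\tau_s,\nu,\sigma_s)$ and occupies its own block $x^{(s)}$ of coordinates, with weight $\tau_s^2/2$. By \eqref{m}, this block has at most $4m_s$ coordinates. We choose successively
\[
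0<\sigma_1\le\frac{400^{-m}\nu}{10},\qquad\frac{10\sigma_s}{K_s}\le\sigma_{s+1}\le\frac{20\sigma_s}{K_s}\quad(s\in[p]),
\]
avoiding for $\sigma_1,\dots,\sigma_p$ the exceptional values of Lemma \ref{motion}. Every clock then satisfies \eqref{small}. The clocks run simultaneously and independently. We denote their phases by $j_s(k)$, their functions by $f^{(s)}_j$ and their shifts by $\Theta_s$. We follow them up to time $k^*=\lfloor1/\sigma_{p+1}\rfloor$. By \eqref{prod} and $K_s\ge100$,
\begin{equation}\label{horizon}
\sigma_1k^*\ge\prod_{s=1}^p\frac{K_s}{20}-1\ge\max\Big\{4,\ \frac{c\B_p(n,\nu)}m\Big\}.
\end{equation}

\textbf{Step 3: the driven block.} We add a block $x^{(0)}\in[0,1]^m$ with weight $\tau_1^2/2$, whose coordinates all start at rest at $1$. Put $\pi_i=400^{-i}\nu$ and $\sigma'=\sigma_1/5$. The vector $g^k$ on this block is $\xi^{(0)}(k)$, where
\[
\xi^{(0)}_i(k)=\begin{cases}\epsilon+\sigma',&j_1(k)\text{ even},\\-\epsilon-\pi_i,&j_1(k)\text{ odd}.\end{cases}
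\]
Its $i$th entry jumps by $\chi_i=2\epsilon+\sigma'+\pi_i\le4\nu$ in modulus at each change of phase.

Suppose that all coordinates of the block are at rest at $1$ when an even phase of clock $1$ begins. Formula \eqref{drift} applies with $\sigma'$ in place of $\sigma$ and $\chi\in\{0,\chi_i\}$. By the bounds on the duration of a phase, each coordinate ends the phase in $[\frac12,\frac{24}{25}]$. Its last increment lies in $[-2\sigma'-b\chi_i,0]$.

At the first step of the following odd phase, coordinate $i$ therefore has
\[
\pi_i/2\le\pi_i-\sigma'\le S(v)\le\pi_i+b\chi_i .
\]
At the later steps, its last increment $d$ is nonnegative and $S(v)=ad+\pi_i$. Thus it rises by at least $\pi_i/2$ per step until it reaches $1$, where it stays. In its first $t$ steps it rises by at most $2\pi_it+8b\nu$.

Put $T_0=0$ and $T_i=\lceil1/\pi_i\rceil\le2/\pi_i$. After $T_i$ steps of the odd phase, coordinate $i$ equals $1$. After $T_{i-1}$ steps, it has risen by at most $\frac1{100}+8b\nu\le\frac1{50}$. It therefore moves by at least $1/50$ between these two times. The phase has more than $1/(5\sigma_1)\ge T_m$ steps, so the block is again at rest at $1$ when the next even phase begins.

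The $m$ time intervals above are disjoint. Hence every complete odd phase contributes at least $m/50$ to the Euclidean length. Clock $1$ completes at least $\lfloor\sigma_1k^*\rfloor$ phases by time $k^*$. By \eqref{horizon}, the joint process satisfies
\begin{equation}\label{len}
\sum_{k<k^*}\|x^{k+1}-x^k\|\ge c\B_p(n,\nu).
\end{equation}
We have used at most $5pm'\le n$ coordinates. The remaining ones range over $[0,1]$, have weight $\tau_1^2/2$, start at zero and receive $g^k=0$. They do not move.

\textbf{Step 4: the loss.} For $0\le k\le k^*$ and $s\in[p]$, let $\hat k$ be the first time at which $(j_{s+1},\dots,j_p)$ has the same value as at time $k$. For $s=p$ we take $\hat k=0$. Put $\hat\jmath_s(k)=j_s(k)-j_s(\hat k)$. This number depends only on $(j_s(k),\dots,j_p(k))$. Since $k-\hat k\le1/\sigma_{s+1}$, Lemma \ref{motion} gives
\begin{equation}\label{count}
0\le\hat\jmath_s(k)\le1+\frac{5\sigma_s}{\sigma_{s+1}}\le1+\frac{K_s}2<K_s .
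\end{equation}
Define
\[
\Psi_k(x)=\langle\xi^{(0)}(k),x^{(0)}\rangle+\sum_{s=1}^p\Big[f^{(s)}_{j_s(k)}(x^{(s)})-\hat\jmath_s(k)\Theta_s\Big].
\]
These functions are convex with $(L/2)$-Lipschitz gradients, and $\nabla\Psi_k(x^k)$ is the prescribed vector $g^k$.

We verify \eqref{gluecond}. If all the phases agree at times $k$ and $k'$, then $\Psi_k=\Psi_{k'}$. Otherwise let $s$ be the largest index with $j_s(k)\ne j_s(k')$. The left-hand side of \eqref{gluecond} is a sum over the blocks, and the blocks with index greater than $s$ contribute zero.

For block $s$ we have $\hat\jmath_s(k)-\hat\jmath_s(k')=j_s(k)-j_s(k')$, which has modulus less than $K_s$ by \eqref{count}. By Lemmas \ref{motion} and \ref{margin}, this block contributes at least
\[
\tfrac18\kappa\tau_s^2=\tfrac18\kappa Mm\tau_{s-1}.
\]

A clock with index $s'<s$ has at most $4m$ coordinates. By \eqref{fj} and \eqref{count}, on the unit cube it satisfies
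\[
|f_j^{(s')}|+\|\nabla f_j^{(s')}\|^2\le Cm\tau_{s'},\qquad0\le\hat\jmath_{s'}\Theta_{s'}\le mN_{s'}\tau_{s'}^2/\mu\le Cm\tau_{s'}.
\]
The first estimate also holds for the linear function on block $0$, with $\tau_0=\nu$. The blocks with index less than $s$ therefore contribute at least $-C_1m\tau_{s-1}$, where $C_1$ does not depend on $M$. We fix $M=\max\{1/c_0,8C_1/\kappa\}$, and \eqref{gluecond} follows.

Let $f$ be given by Lemma \ref{glue}. Then $\nabla f(x^k)=g^k$ for $k\le k^*$. All minimizations in the construction have unique solutions. Hence every sequence generated by \eqref{alg} for this $f$, starting from $x^0$, agrees with the constructed process up to time $k^*$. The bound now follows from \eqref{len}.

\textbf{Step 5: the cases $p=1$ and $p=2$.} For $p=1$, all weights equal $\lambda_1=\tau_1^2/2$, and $\lambda_2$ plays no role on $[0,1]^n$. For $p=2$, we replace the coordinates of clock $2$ by their negatives. Algorithm \eqref{alg} commutes with this reflection. After reordering the coordinates, we obtain problem \eqref{pro1} on $[0,1]^{n_1}\times[-1,0]^{n-n_1}$ with $\lambda_1=\tau_1^2/2$ and $\lambda_2=\tau_2^2/2$.
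\end{proof}

\begin{remark}
These examples also attain \eqref{old} up to a constant factor. Indeed, $f\ge\Psi_0$, $f(x^0)=\Psi_0(x^0)$, and $|\Psi_0|+P\le Cn\tau_p$ on $\Omega$. Hence $F(x^0)-\inf_\Omega F\le Cn\tau_p$, while the length is at least $cn(m/\epsilon)^\theta\ge cn\tau_p/\epsilon$. When $p=2$ and $n\le\epsilon^{-1/3}$, the two weights have orders $n\epsilon$ and $n^{3/2}\epsilon^{1/2}$.
\end{remark}

The trajectories in Theorem \ref{lower} move very slowly, so a stopping test could end them early. If we omit the driven block, the clocks can run fast enough to fail the test at every step.

\begin{theorem}\label{loweriter}
Fix the constants in Assumption \ref{ass}. Let $\delta>0$ be sufficiently small, $0\le2\epsilon\le\delta$ and $n\ge C\log(1/\delta)$. There are an instance and an initial point, of the same form as in Theorem \ref{lower}, such that no iterate $x^k$ of \eqref{alg} with
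\[
k\le\frac{c\B_p(n,\delta)}{n\delta}
\]
is a $\delta$-local minimizer.
\end{theorem}

\begin{proof}
We repeat the preceding construction with $\nu=3\delta$ and without block $0$. The bound $\sigma_1\le400^{-m}\nu/10$ was needed only in Step 3, and the other steps require only $\sigma_1\le\nu$. We may therefore choose a nonexceptional $\sigma_1\in[2\delta,3\delta]$. Since $m\le n$, inequality \eqref{horizon} gives $k^*\ge c\B_p(n,\delta)/(n\delta)$.

For $k\le k^*$, consider the coordinate $\omega_{j_1(k)}$ of clock $1$. Its value lies in $[\tau_1,1]$, where the normal cone of $[0,1]$ is contained in $[0,\infty)$. The corresponding partial derivative of $f$ is $\epsilon+\sigma_1>\delta$. Thus the inclusion in Definition \ref{def} fails at $x^k$.
\end{proof}

\begin{remark}
Take $n$ equal to a sufficiently large constant multiple of $\log(1/\delta)$, rounded up. Theorems \ref{upper} and \ref{loweriter} then determine the worst-case number of iterations up to a factor $O(\log(1/\delta))$. Apart from logarithmic factors, it is $\delta^{-3/2}$ for the $\ell_0$ and Heaviside penalties, $\delta^{-7/4}$ for problem \eqref{pro1}, and $\delta^{-(2-2^{-p})}$ for $p$ weights.
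\end{remark}

\section{Conclusion}

Under Assumption \ref{ass}, for small $\epsilon$ and $n\ge C\log(1/\epsilon)$, we have shown that the worst-case length of extrapolated hard thresholding with dry friction has order $n\min\{(n/\epsilon)^{1-2^{-p}},1/\epsilon\}$. In logarithmic dimension, convexity thus lowers the exponent of $1/\epsilon$ from $1$ to $1/2$ for the $\ell_0$ penalty, but only to $3/4$ for the composite penalty. The same construction gives the corresponding exponents for the number of iterations.

In our examples the weights depend on $n$ and $\epsilon$, and the losses are general smooth convex functions. We have not determined the worst case for least squares losses, for $n=o(\log(1/\epsilon))$, or for boxes whose sides have very different lengths. The factor $n$ between the two iteration bounds also remains open.

\begin{thebibliography}{99}
\bibitem{Adly} S. Adly, Dry-friction inertial dynamics with implicit Hessian-driven damping: finite-time stabilization, shadowing, and proximal discretization, arXiv:2608.22612 (2026).
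\bibitem{AA1} S. Adly, H. Attouch, Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping, SIAM J. Optim. 30, 2134--2162 (2020).
\bibitem{AA2} S. Adly, H. Attouch, First-order inertial algorithms involving dry friction damping, Math. Program. 193, 405--445 (2022).
\bibitem{ALM} D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of $1$-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274, 3003--3032 (2018).
\bibitem{BD} T. Blumensath, M. E. Davies, Iterative thresholding for sparse approximations, J. Fourier Anal. Appl. 14, 629--654 (2008).
\bibitem{BoD} A. B\"ohm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201 (2020).
\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25, 1211--1239 (2015).
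\bibitem{GJM} B. G\"artner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, arXiv:0903.4817 (2009).
\bibitem{GBR} C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, J. Mach. Learn. Res. 22 (2021); arXiv:1908.01089.
\bibitem{Kautz} W. H. Kautz, Unit-distance error-checking codes, IRE Trans. Electron. Comput. EC-7, 179--180 (1958).
\bibitem{KM} V. Klee, G. J. Minty, How good is the simplex algorithm?, in: Inequalities III, Academic Press, 159--175 (1972).
\bibitem{Lu} Z. Lu, Iterative hard thresholding methods for $l_0$ regularized convex cone programming, Math. Program. 147, 125--154 (2014).
\bibitem{MP} P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38, 211--227 (1991).
\bibitem{NEYL} L. T. Nguyen, A. Eberhard, X. Yu, C. Li, Fast gradient algorithm with dry-like friction and nonmonotone line search for nonconvex optimization problems, arXiv:2608.05653.
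\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer (1998).
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161, 307--345 (2017).
\bibitem{WWB} F. Wu, J. Wei, W. Bian, Extrapolated hard thresholding algorithms with finite length for composite $\ell_0$ penalized problems, arXiv:2501.08719 (2025).
\end{thebibliography}

\end{document}
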